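\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bom}{\boldsymbol{\omega}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}

\title{Supremal Covert Actuator Attackers\\ for Linear Systems with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

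\begin{document}
\maketitle

\begin{abstract}
In this paper, we carry covert actuator attacker synthesis over from discrete-event systems to discrete-time linear systems whose noise lies, at each step, in a compact convex set. The monitor is the exact set-membership estimator, the attack is additive and causal, and an attacker is covert if it triggers no alarm under any admissible noise. We show that an attacker is covert if and only if it keeps the true state inside the monitor's estimate, modulo the weakly unobservable subspace of the attack channel. If that subspace is zero, every safe supervisor, linear or not, is therefore resilient against all covert attackers. We give the supremal covert attacker in closed form in two cases: when the attacker sees the state and the output, and when it sees no more than the supervisor. For a stable linear loop with zero initial state and a noise polytope with the origin in its interior, we decide in polynomial time whether a fully informed covert attacker can make a given linear damage function unbounded. If it cannot, we compute the largest damage to any precision by linear programming. Finally, we show that no such algorithm exists for intermediate observations. When the attacker sees the output and three further sensors, the existence of a successful covert attacker is undecidable and the largest damage cannot be approximated within any constant factor, even for deadbeat plants with noise in a box.
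\end{abstract}

\section{Introduction}

Attacks that are designed to escape a monitor have been studied both for discrete-event systems~\cite{Su18,LTZ19,LZS20,TLS23} and for continuous control systems~\cite{TSSJ12,PDB13,Smith15,MS16,BPG17}. The discrete-event formulation of Lin, Zhu and Su~\cite{LZS20} has two distinctive features. The monitor is exact: it rejects precisely those observations that the unattacked system cannot produce. The attacker takes no chances: it must remain covert whatever the plant does next. In that setting, attacker synthesis reduces to supervisor synthesis, and under normality there is a supremal attacker that contains all the others~\cite{LTZ19}. The closing paragraph of~\cite{LZS20} suggests developing the notion and the synthesis of a supremal attacker in continuous control theory, and extending the framework to probabilistic models.

In this paper, we take up this question for linear plants with additive attacks and with noise in a compact convex set. We call an attacker covert if it never triggers an alarm. The difficulty is that the monitor's state is now a convex set $X_t$ of unbounded complexity, so the attacker faces an infinite-horizon safety game on a space of sets. We show that this game has an explicit solution. An attacker is covert if and only if it maintains
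\begin{equation}\label{eq:conf}
x_t\in X_t+\cV,
\end{equation}
where $x_t$ is the true state and $\cV$ is the subspace of states from which the attack input can hold the noise-free output at zero (Theorem~\ref{thm:sup}). This yields the supremal attacker when the attacker sees the state and the output. An attacker that sees no more than the supervisor cannot hide anything in the noise (Theorem~\ref{thm:out}). For a stable linear loop with zero initial state and a noise polytope with the origin in its interior, the largest damage available to a fully informed covert attacker is computable (Theorem~\ref{thm:damage}). For an attacker with three private sensors, it is not (Theorem~\ref{thm:undec}). The relation to earlier work is as follows.

\begin{enumerate}
\item In~\cite{LZS20}, the attacker observes no more than the supervisor, and it may need to disable some events in order to conceal the enablement of others. The linear counterpart of disablement is to cancel noise by feedback. Theorem~\ref{thm:sup} shows that cancelling future noise never rescues an attack: if a situation can be concealed at all, it can be concealed in open loop. This matters for the defender. The synthesis of resilient discrete-event supervisors has required dedicated procedures~\cite{LZS19,TLS23}. Here it is exactly a problem of ordinary safety synthesis, provided that $\cV=\{0\}$ or that the attacker sees no more than the supervisor (Corollary~\ref{cor:free}).

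\item Without noise, undetectable attacks are described by the zero dynamics~\cite{TSSJ12,PDB13}, and unstable zeros are the usual sign of vulnerability. We determine what bounded noise adds. It may let the attacker start a zero-dynamics attack without risk, and Theorem~\ref{thm:damage} identifies the modes that can be started in this way. An unstable zero can be harmless or fatal, depending on where the noise enters (Example~\ref{ex:zero}).

\item The works~\cite{MS16,MSRN20,SAMU26} bound the effect of stealthy attacks on noisy systems for a given residual detector, and~\cite{BPG17} relates statistical stealth to performance under Gaussian noise. Watermarking~\cite{SK17} and zonotope-based exposure~\cite{TLZ26} reveal attacks by acting on the plant. Our monitor is passive and exact, and we characterize the covert attackers instead of bounding their effect. We also treat attackers that accept some risk. If the noise has a density bounded below, the probability of violating~\eqref{eq:conf} by a given margin is at most a constant times the probability of detection (Theorem~\ref{thm:risk}).

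\item Reachability for linear systems is undecidable for certain non-convex input sets, and is at least as hard as the Positivity Problem for polytopic ones~\cite{FOPSW19}. In Theorem~\ref{thm:undec}, the dynamics are linear and time-invariant and all the given sets are convex. The undecidability comes from the attacker's partial observation.
\end{enumerate}

We use several known ideas. The monitor is the classical set-membership estimator~\cite{Sch68,Wit68}, and the subspaces come from geometric control theory~\cite{Won85,TSH01}. Lemma~\ref{lem:expose} applies the separation argument behind R{\aa}dstr\"om's cancellation law for convex sets~\cite{Rad52}. The use of noise that comes close to the boundary of its support is familiar from set-membership identification~\cite{BCT98}. Reductions from probabilistic automata have been used for switched systems~\cite{BT00}.

Section~\ref{sec:prel} collects the preliminaries, and Section~\ref{sec:setup} describes the system setup. Section~\ref{sec:sup} constructs the supremal attackers and derives the consequences for resilience. Section~\ref{sec:damage} computes the largest damage, and Section~\ref{sec:undec} proves the undecidability result. Section~\ref{sec:concl} concludes.

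\section{Preliminaries}\label{sec:prel}

Norms and distances are Euclidean. Sums and differences of sets are taken elementwise. The all-ones vector is $\one$, and inequalities and absolute values of vectors are entrywise. A matrix is stable if its eigenvalues lie in the open unit disc.

Consider a system $x_{t+1}=Ax_t+Ba_t+Ew_t$, $y_t=Cx_t+Dw_t$, with $x_t\in\R^n$ and $w_t\in\R^p$. We write a bold letter for the stacked values of a signal at times $t,\dots,t+n-1$. There are matrices $O,T_a,T_w$, independent of $t$, such that
\begin{equation}\label{eq:stack}
\mathbf y=Ox_t+T_a\ba+T_w\bw .
\end{equation}
Let $\cV_0=\R^n$ and $\cV_{k+1}=\{v\in\ker C\mid Av\in\cV_k+\im B\}$. Then $\cV_k$ is the set of states from which, with $w=0$, some input $a$ makes the first $k$ outputs zero. These subspaces decrease, so they are constant from $k=n$ on. Their limit
\begin{equation}\label{eq:V}
\cV=\cV_n=\{v\mid Ov\in\im T_a\}
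\end{equation}
is the \emph{weakly unobservable subspace}. It consists of the states from which all outputs can be made zero. We have $C\cV=\{0\}$ and $A\cV\subseteq\cV+\im B$. We fix a matrix $F$ such that $A_F:=A+BF$ maps $\cV$ into itself, and we put $\cR=\cV\cap\im B$. The condition $\cV=\{0\}$ is called strong observability. It holds for generic $(A,B,C)$ with more outputs than inputs. We refer to~\cite{Won85,TSH01} for these facts.

A probabilistic automaton $P$ over $\{1,2\}$ consists of two rational column-stochastic $q\times q$ matrices $M_1,M_2$, a rational probability vector $\iota$, and a vector $f\in\{0,1\}^q$. For a word $\sigma=\sigma_1\cdots\sigma_N$, let $M_\sigma=M_{\sigma_N}\cdots M_{\sigma_1}$. The value of $P$ is $\val(P)=\sup_\sigma f^\top M_\sigma\iota$.

\begin{proposition}[\cite{CL89}; see also \cite{MHC03}]\label{prop:gap}
Fix $0<\varepsilon<1/2$. Given $P$ with the promise that $\val(P)\le\varepsilon$ or $\val(P)\ge1-\varepsilon$, it is undecidable which case holds.
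\end{proposition}

The restriction to two letters is harmless. One can code letters by binary blocks of equal length, store the unfinished block in the state, and accept only at the end of a block.

\section{System Setup}\label{sec:setup}

We first explain the model informally and then give the definitions.

\subsection{Basic Ideas}

The plant is controlled by a supervisor that sees only its output. The noise plays the role of the uncontrollable and unobservable events. An attacker, who knows all the models, adds a signal of its choice to some actuators. The monitor keeps the set of states that could explain the outputs if there were no attack, and it raises an alarm when this set becomes empty. No monitor that uses the outputs and is free of false alarms can react earlier.

We require a covert attacker to avoid the alarm forever, as in~\cite{TLS23}. The definition in~\cite{LZS20} is more lenient, since it permits an alarm once damage has been done. With unbounded additive inputs, the lenient definition would often allow damage by a single large blow. Remark~\ref{rem:lenient} states when our resilience guarantee extends to it.

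\subsection{Formal Setup}

\textbf{Plant}: The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+B_0u_t+Ba_t+Ew_t,\qquad y_t=Cx_t+Dw_t ,
\end{equation}
with control $u_t$, attack $a_t$ and noise $w_t$. The initial state is any point of $X_0\subseteq\R^n$, and the noise is any sequence in $W\subseteq\R^p$. Both sets are nonempty, compact and convex.

\medskip\noindent
\textbf{Supervisor}: A supervisor $S$ is any family of maps $u_t=S_t(y_0,\dots,y_t)$. It need not be linear or have finite memory.

\medskip\noindent
\textbf{Actuator Attacker}: The attacker observes $z_t=C_Ax_t+D_Aw_t$ and is given by any family of maps $a_t=\alpha_t(z_0,\dots,z_t)$. We distinguish three kinds of attackers.
\begin{itemize}
\item An attacker is \emph{fully informed} if $z_t=(x_t,w_t)$. Then $a_t$ may be any function of $x_0,w_0,\dots,w_t$. This class contains all the others, and it is the one meant when no class is named.
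\item An attacker is \emph{state-informed} if $z_t$ determines $x_t$ and $y_t$.
\item An attacker is \emph{output-informed} if $z_t=y_t$. This covers attackers that see only some of the outputs or that eavesdrop the commands $u_t$. It corresponds to the assumption $\Sigma_{o,A}\subseteq\Sigma_o$ of~\cite{LZS20}.
\end{itemize}

\noindent
\textbf{Monitoring Mechanism}: Starting from $X_0$, the monitor computes
\begin{equation}\label{eq:monitor}
X_{t+1}=\{A\xi+B_0u_t+E\omega\mid \xi\in X_t,\ \omega\in W,\ C\xi+D\omega=y_t\}.
\end{equation}
The \emph{alarm} is raised at the first time $t$ with $X_{t+1}=\varnothing$. Each $X_t$ is compact and convex.

\medskip\noindent
\textbf{Attacked Closed-loop System}: Given $S$ and an attacker, each choice of initial state and noise determines a \emph{run}. For convenience, we let the equations continue after an alarm. A run with $a=0$ is \emph{unattacked}. By induction, $X_t$ is the set of states at time $t$ of the unattacked runs with outputs $y_0,\dots,y_{t-1}$.

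\medskip\noindent
\textbf{Successful Actuator Attackers}: Let $\Delta\subseteq\R^n$ be a set of damage states.

\begin{definition}[Covertness and resilience]
An attacker is \emph{covert} if none of its runs raises the alarm. It is \emph{damage-reachable} if one of its runs enters $\Delta$. A supervisor is \emph{resilient} against a class of attackers if no attacker in the class has both properties. A supervisor is \emph{safe} for a set if no unattacked run enters that set.
\end{definition}

A \emph{record} at time $t$ consists of $z_0,\dots,z_t$ and $a_0,\dots,a_{t-1}$. A \emph{rule} assigns a set of permitted inputs $a_t$ to each record.

\begin{definition}[Supremal covert attacker]\label{def:sup}
A rule is the \emph{supremal covert attacker} for the observation $z$ if
\begin{enumerate}
\item an attacker that observes $z$ is covert if and only if it obeys the rule on all its runs, and
\item the rule permits at least one input at every record that can arise while it is obeyed.
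\end{enumerate}
\end{definition}

By the second condition, any finite behavior that obeys the rule can be completed to a covert attacker. Thus the rule permits exactly the moves that some covert attacker makes.

\section{Synthesis of Supremal Covert Attackers}\label{sec:sup}

In this section, we construct the supremal attackers and derive the consequences for the defender. When $X_t\ne\varnothing$, let
\[
\eta_t=\dist(x_t,X_t+\cV).
\]
The set $X_t+\cV$ is closed, so $\eta_t=0$ is equivalent to~\eqref{eq:conf}. The next lemma shows that if $\eta_t>0$, one fixed noise sequence exposes every continuation of the attack.

\begin{lemma}\label{lem:expose}
There is a constant $\bar\eta>0$, depending only on the plant, with the following property. Consider a run up to the state $x_t$, with $X_t\ne\varnothing$ and $\eta_t>0$, and put $\rho=\min\{1,\eta_t/\bar\eta\}$. Then there is $\bw^*\in W^n$ such that the alarm is raised by time $t+n-1$ whenever
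\[
\bw=(w_t,\dots,w_{t+n-1})\in(1-\rho)\bw^*+\rho W^n,
\]
whatever the inputs $a_t,a_{t+1},\dots$ are.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(\im T_a)^\perp$. By~\eqref{eq:V}, $\ker\Pi O=\cV$. Hence there is $\gamma>0$ with $\|\Pi Ov\|\ge\gamma\dist(v,\cV)$ for all $v$. Choose $\bar\eta>\|T_w\|\diam(W^n)/\gamma$.

The point $\Pi Ox_t$ has distance at least $\gamma\eta_t$ from the compact convex set $\Pi OX_t$. Let $\lambda$ be the unit vector pointing to $\Pi Ox_t$ from the nearest point of that set. Then $\lambda\in\im\Pi$, so
\[
\lambda^\top T_a=0,\qquad \lambda^\top O(x_t-\xi)\ge\gamma\eta_t\quad\text{for all }\xi\in X_t .
\]
Let $\bw^*$ maximize $\lambda^\top T_w\bw$ over $W^n$.

Suppose that there is no alarm by time $t+n-1$. By~\eqref{eq:monitor}, some $\xi\in X_t$ and $\bom\in W^n$ reproduce $y_t,\dots,y_{t+n-1}$ with the same controls and no attack. Subtracting the two trajectories cancels the controls, and~\eqref{eq:stack} gives
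\[
O(x_t-\xi)+T_a\ba=T_w(\bom-\bw).
\]
Multiplying by $\lambda^\top$, we obtain
\begin{equation}\label{eq:sep}
\gamma\eta_t\le\lambda^\top T_w(\bom-\bw)\le\lambda^\top T_w(\bw^*-\bw).
\end{equation}
For $\bw$ as in the statement, the right-hand side is at most $\rho\|T_w\|\diam(W^n)<\gamma\eta_t$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:sup}
Given any plant~\eqref{eq:plant} and any supervisor, the following hold.
\begin{enumerate}
\item An attacker is covert if and only if $x_t\in X_t+\cV$ at every time on every run.
\item For state-informed attackers, the supremal covert attacker permits exactly the inputs in
\[
\Lambda_t=\{a\mid Ax_t+B_0u_t+Ba+Ew\in X_{t+1}+\cV\ \text{for all }w\in W_t\},
\]
where $W_t\subseteq W$ is the set of values of $w_t$ that are compatible with the record.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the attacker is covert and that $x_t\notin X_t+\cV$ on some run. Both $x_t$ and $X_t$ depend only on $x_0,w_0,\dots,w_{t-1}$. We may therefore replace the next $n$ noise values by the sequence $\bw^*$ of Lemma~\ref{lem:expose}. The resulting run raises the alarm, which contradicts covertness.

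Conversely, let $x_t=\xi+v$ with $\xi\in X_t$ and $v\in\cV$. Since $Cv=0$, we have $y_t=C\xi+Dw_t$, and so
\begin{equation}\label{eq:next}
\xi^+:=A\xi+B_0u_t+Ew_t\in X_{t+1}.
\end{equation}
Thus there is no alarm at time $t$. This proves the first statement.

The record of a state-informed attacker determines $x_t$, $u_t$, $X_t$ and $X_{t+1}$, so $\Lambda_t$ defines a rule. An attacker obeys this rule if and only if $x_{t+1}\in X_{t+1}+\cV$ for all $t$ on all its runs. As $x_0\in X_0$, this is equivalent to covertness. Finally, if the rule has been obeyed so far, then $x_t=\xi+v$ as above. The input $a_t=Fv$ gives $x_{t+1}=\xi^++A_Fv\in X_{t+1}+\cV$ for every $w_t\in W_t$. Hence $Fv\in\Lambda_t$.
\end{proof}

The proof also shows that from $x_t=\xi+v$, the open-loop input $a_{t+k}=FA_F^kv$ avoids the alarm forever. If $X_0$ and $W$ are polytopes, a fully informed attacker can test whether $a\in\Lambda_t$ by one linear program whose size is linear in $t$.

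We now turn to output-informed attackers. Let $d_0=0$ and $d_{t+1}=Ad_t+Ba_t$. The attacker can compute $d_t$ from its own inputs.

\begin{theorem}\label{thm:out}
Given any plant~\eqref{eq:plant} and any supervisor, the supremal covert output-informed attacker permits exactly the inputs $a_t$ with $Ad_t+Ba_t\in\cV$. In particular, it does not depend on $X_0$, on $W$ or on the supervisor.
\end{theorem}

\begin{proof}
Compare a run with the unattacked run $(x^0,y^0)$ that has the same initial state and noise. If $Cd_t=0$ for all $t<T$, then induction gives $y_t=y^0_t$ for $t<T$ and $x_t=x^0_t+d_t$ for $t\le T$. An attacker that obeys the rule has $d_t\in\cV\subseteq\ker C$ for all $t$. It leaves the outputs unchanged and is therefore covert. Moreover, the rule permits $Fd_t$ whenever $d_t\in\cV$.

Conversely, let the attacker be covert. Suppose that $Cd_T\ne0$ on some run, and choose $T$ minimal over all runs. Fix the outputs $y_0,\dots,y_{T-1}$ of that run. They determine $a_0,\dots,a_{T-1}$, and hence $d_T$. Consider all initial states and noise sequences that produce these outputs without attack. Their next outputs $y^0_T$ fill the nonempty bounded set $Y=CX_T+DW$. By the minimality of $T$, under attack they produce the same first $T$ outputs, followed by $y^0_T+Cd_T$. Covertness gives $Y+Cd_T\subseteq Y$, which is impossible for a nonempty bounded set. Thus $Cd_t=0$ at all times on every run, and $d_t\in\cV$ by the definition of $\cV$.
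\end{proof}

The two theorems reduce resilience to safety of the unattacked system. Let $\cR_0=\{0\}$ and $\cR_{t+1}=A_F\cR_t+\cR$. These subspaces increase and are constant from $t=n$ on.

\begin{corollary}\label{cor:free}
Given any plant~\eqref{eq:plant}, any damage set $\Delta$ and any supervisor $S$, the following hold.
\begin{enumerate}
\item If $S$ is safe for $\Delta+\cV$, then $S$ is resilient against all attackers.
\item If $\Delta+\cV=\Delta$, and in particular if $\cV=\{0\}$, then $S$ is resilient against all attackers if and only if it is safe for $\Delta$.
\item $S$ is resilient against output-informed attackers if and only if every unattacked run satisfies $x_t\notin\Delta+\cR_t$ for all $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
If a covert attacker reaches $x_t\in\Delta$, then $X_t$ meets $\Delta+\cV$ by Theorem~\ref{thm:sup}. Since $X_t$ consists of unattacked states, the first statement follows. The second follows because the attacker $a=0$ is covert.

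For the third, write $d_{t+1}=A_Fd_t+B(a_t-Fd_t)$. When $d_t\in\cV$, the rule of Theorem~\ref{thm:out} says that $B(a_t-Fd_t)\in\cR$. Hence a covert output-informed attacker has $d_t\in\cR_t$, and every point of $\cR_t$ is attained by a covert open-loop attacker. Now use $x_t=x_t^0+d_t$.
\end{proof}

\begin{example}
Let $x_{t+1}=x_t/2+a_t+w^1_t$ and $y_t=x_t+w^2_t$, with $x_0=0$ and $|w^i_t|\le1$. Here $\cV=\{0\}$, so every covert attacker respects the unattacked bound $|x_t|<2$. Yet there are individual runs without an alarm on which the state comes arbitrarily close to $4$. Take $w^1=1$ throughout, $w^2_T=-1$, $a_{T-1}=2$, $a_T=-1$, and all other attack inputs zero. An analysis that chooses the attack and the noise jointly thus gives twice the true bound for covert attackers.
\end{example}

Covertness is a strong requirement, since the exposing noise may be rare. The next theorem shows that the conclusion weakens continuously as the attacker accepts more risk. Let $\tau$ be the time of the alarm, with $\tau=\infty$ if there is none.

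\begin{theorem}\label{thm:risk}
Suppose that $W$ has nonempty interior and that, given $x_0,w_0,\dots,w_{t-1}$, the noise $w_t\in W$ has a density of at least $\beta/\vol(W)$ on $W$, where $\beta>0$. Then, for every measurable supervisor and every measurable attacker, covert or not,
\[
\mathbb E\Big[\sum_{t\le\tau}\min\{1,\eta_t/\bar\eta\}^{np}\Big]\le n\beta^{-n}\,\Pr(\tau<\infty).
\]
Consequently, with probability one, either the alarm is raised or $\eta_t\to0$. Moreover, for $0<\eta\le\bar\eta$,
\[
\Pr(\eta_t\ge\eta\text{ for some }t\le\tau)\le n\beta^{-n}(\bar\eta/\eta)^{np}\,\Pr(\tau<\infty).
\]
\end{theorem}

\begin{proof}
Condition on $x_0,w_0,\dots,w_{t-1}$. These determine whether $\tau\ge t$ and, if so, they determine $\rho_t=\min\{1,\eta_t/\bar\eta\}$. When $\rho_t>0$, the set of noise sequences in Lemma~\ref{lem:expose} is a product of $n$ subsets of $W$, each of volume $\rho_t^p\vol(W)$. Its conditional probability is at least $(\beta\rho_t^p)^n$. Therefore
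\[
\beta^n\,\mathbb E\big[\rho_t^{np}\,;\ \tau\ge t\big]\le\Pr(t\le\tau\le t+n-1).
\]
Sum over $t$. Each finite value of $\tau$ is counted at most $n$ times on the right, which gives the first inequality. The sum inside the expectation is thus finite almost surely, so $\eta_t\to0$ almost surely on the event $\tau=\infty$. The last inequality is Markov's.
\end{proof}

In particular, suppose that the unattacked runs keep a positive distance from $\Delta+\cV$. Then the probability of entering $\Delta$ by the time of the alarm is at most a constant times the probability of detection. The constant depends neither on the attacker nor on the duration of the attack.

\begin{remark}[Conservative noise bounds]
Suppose that the monitor uses a compact convex set $\widehat W\supseteq W$ whose points lie within distance $\varepsilon$ of $W$, and let $\widehat X_t$ be its estimate. Repeat the proof of Lemma~\ref{lem:expose} with $\bom\in\widehat W^n$ and $\bw=\bw^*$. The middle term of~\eqref{eq:sep} is then at most $\sqrt n\|T_w\|\varepsilon$. Hence every attacker that is covert against this monitor satisfies $\dist(x_t,\widehat X_t+\cV)\le\sqrt n\|T_w\|\varepsilon/\gamma$.
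\end{remark}

\begin{remark}[Alarms after damage]\label{rem:lenient}
Suppose that damage takes $n$ steps to develop. That is, a run is damaging if $x_s\in\Delta$ for some $s$ and there is no alarm before time $s+n$. As in~\cite{LZS20}, require only that the attacker raise no alarm on non-damaging runs. If $S$ is safe for $\Delta+\cV$, such an attacker still causes no damage. Indeed, let $t$ be the first time on some run at which~\eqref{eq:conf} fails. The earlier states avoid $\Delta$, and $X_t\neq\varnothing$ by~\eqref{eq:next}. Lemma~\ref{lem:expose} gives a continuation with an alarm before time $t+n$. This run is not damaging, which is a contradiction. So~\eqref{eq:conf} always holds, and $\Delta$ is never entered.
\end{remark}

\section{Synthesis of Most Damaging Covert Attackers}\label{sec:damage}

In this section, we determine how much harm a fully informed attacker can do when $\cV\ne\{0\}$. The supervisor is now linear and time-invariant, and its state is included in $x_t$. We assume throughout the section that
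\begin{equation}\label{eq:assume}
B_0=0,\qquad A\text{ is stable},\qquad X_0=\{0\},\qquad 0\in\operatorname{int}W .
\end{equation}
For a given $c\in\R^n$, the \emph{largest damage} $J$ is the supremum of $c^\top x_t$ over all covert attackers, runs and times. A damage-reachable covert attacker for $\Delta=\{x\mid c^\top x>\delta\}$ exists if and only if $J>\delta$.

We need the directions in which the monitor can be uncertain. Let $\cH_0=\{0\}$ and
\[
\cH_{k+1}=\{A\xi+E\omega\mid\xi\in\cH_k,\ \omega\in\R^p,\ C\xi+D\omega=0\}.
\]
Thus $\cH_k$ is the set of states reached from $0$ by $k$ steps of unconstrained noise with zero output. These subspaces increase and are constant from $k=n$ on. Put $\cH=\cH_n$. For each $h\in\cH$ we fix, linearly in $h$, such a noise sequence of length $n$ that leads to $h$. We call it the \emph{burst} for $h$. Subtracting two unattacked runs with the same outputs gives
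\begin{equation}\label{eq:diff}
X_t-X_t\subseteq\cH .
\end{equation}
Finally, put
\[
\cG=\cV\cap(\cH+\im B).
\]
Intuitively, $\cG$ contains the directions in which the attacker can start the zero dynamics while the monitor attributes the change to earlier noise.

We next express covert runs by linear constraints. Let $(w_t,a_t)_{t<T}$ be arbitrary real inputs, with states $x_t$ and outputs $y_t$. An \emph{explanation} of time $s\le T$ is a sequence $\omega^s_0,\dots,\omega^s_{s-1}\in\R^p$ whose unattacked trajectory $\xi^s_0=0,\xi^s_1,\dots,\xi^s_s$ has outputs $y_0,\dots,y_{s-1}$ and satisfies $x_s-\xi^s_s\in\cV$. A \emph{trace} of length $T$ consists of such inputs and one explanation of each time $s\le T$. The traces of length $T$ form a vector space. A trace is \emph{admissible} if all $w_t$ and all $\omega^s_t$ lie in $W$. Define
\[
J_T=\sup\{c^\top x_T\mid\text{admissible traces of length }T\}.
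\]
By Theorem~\ref{thm:sup} and the observation after Definition~\ref{def:sup}, the inputs of admissible traces are exactly the beginnings of runs of covert attackers. Hence $J=\sup_TJ_T$. Delaying a trace by prefixing zeros preserves admissibility, so $0\le J_T\le J_{T+1}$.

\begin{theorem}\label{thm:damage}
Assume~\eqref{eq:assume}.
\begin{enumerate}
\item $J$ is finite if and only if
\begin{equation}\label{eq:crit}
c^\top A_F^kr=0\ \text{ for all }r\in\cR,\ k\ge0,\qquad\text{and}\qquad\lim_{k\to\infty}c^\top A_F^kg=0\ \text{ for all }g\in\cG .
\end{equation}
\item If $J$ is finite, there is a constant $\kappa$ such that $J_T\le J\le J_T+\kappa/T$ for all $T\ge n$.
\item Suppose that the data are rational and that $W$ is a polytope given by inequalities. Then~\eqref{eq:crit} can be checked in polynomial time, and $J_T$ is the value of a linear program whose size is quadratic in $T$. If $J$ is finite, then $\kappa$ is computable, so a covert attacker that comes within any given distance of $J$ can be synthesized.
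\end{enumerate}
\end{theorem}

Since $A$ is stable, the unattacked states are bounded in norm by a constant $M$. For an admissible trace, write $\xi_t=\xi^t_t\in X_t$ and $v_t=x_t-\xi_t\in\cV$. We first describe how $v_t$ evolves.

\begin{lemma}\label{lem:seed}
There is a constant $\kappa_1$ such that every admissible trace satisfies $v_0=0$ and
\[
v_{t+1}=A_Fv_t+r_t+g_t,\qquad\text{with } r_t\in\cR,\ g_t\in\cG,\ \|g_t\|\le\kappa_1 .
\]
\end{lemma}

\begin{proof}
We have $v_0=0$ because $x_0=\xi_0=0$. Put $h_t=A\xi_t+Ew_t-\xi_{t+1}$. By~\eqref{eq:next} and~\eqref{eq:diff}, $h_t\in\cH$ and $\|h_t\|\le2M$. The plant equation gives
\[
v_{t+1}-A_Fv_t=h_t+B(a_t-Fv_t).
\]
The left-hand side lies in $\cV$, so $h_t\in\cH\cap(\cV+\im B)$. Fix a linear map $K$ on this subspace such that $h+BKh\in\cV$ for all $h$. Then $g_t=h_t+BKh_t$ lies in $\cG$ and has bounded norm. The remainder $r_t=B(a_t-Fv_t-Kh_t)$ lies in $\cV\cap\im B=\cR$.
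\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:damage}]
\emph{Sufficiency of~\eqref{eq:crit}.} A linear recurrence sequence that tends to zero does so geometrically. Apply this to $c^\top A_F^kg$ for each $g$ in a basis of $\cG$. By Lemma~\ref{lem:seed}, $v_t=\sum_{j<t}A_F^{t-1-j}(r_j+g_j)$. Since $A$ is stable, there are therefore constants $\kappa_2$ and $0<\theta<1$ such that every admissible trace satisfies
\begin{equation}\label{eq:decay}
|c^\top A^k\xi_t|+|c^\top A_F^kv_t|\le\kappa_2\theta^k\qquad\text{for all }t\text{ and all }k\ge0 .
\end{equation}
Taking $k=0$ gives $J\le\kappa_2$.

\medskip
\emph{Necessity of~\eqref{eq:crit}.} Let $r\in\cR$. Take $w=0$, choose $a_0$ with $Ba_0=r$, and put $a_t=Fx_t$ for $t\ge1$. Then $x_{k+1}=A_F^kr\in\cV$ and all outputs vanish. With zero explanations, this trace and all its multiples are admissible. So $J<\infty$ implies the first condition.

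Now let $g=h+Bb\in\cG$ with $h\in\cH$. Take $w=0$, $a_t=0$ for $t<n-1$, $a_{n-1}=b$, and $a_{n+k}=FA_F^kg$ for $k\ge0$. Then
\[
x_t=0\quad(t<n),\qquad x_{n+k}=-A^kh+A_F^kg\quad(k\ge0).
\]
The times $s<n$ are explained by zero noise. The times $s\ge n$ are explained by the burst for $-h$ followed by zeros. This defines a trace of any length.

Add the copies of this trace delayed by $j=0,\dots,T-n$, with coefficients $\pm\varepsilon$. At most $n$ bursts overlap at any time, and $0\in\operatorname{int}W$. Hence the sum is admissible for some $\varepsilon>0$ that depends neither on $T$ nor on the signs. With suitable signs, we obtain
\[
J_T\ge\varepsilon\sum_{k=0}^{T-n}|c^\top A_F^kg|-\|c\|M .
\]
So $J<\infty$ implies the second condition.

\medskip
\emph{Rate of convergence.} Let $J<\infty$ and $T\ge n$. Take an admissible trace of length $L$. By delaying it, we may assume that $L\ge T$. We shall remove its distant past in several different ways and average the results.

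For $n\le\nu\le L$, define the \emph{cut at $\nu$} as follows. Its noise and attack vanish before time $\nu$, and
\[
\tilde w_t=w_t,\qquad\tilde a_t=a_t-FA_F^{t-\nu}v_\nu\qquad(t\ge\nu).
\]
Its states and outputs vanish before time $\nu$. For $t\ge\nu$, they are
\begin{equation}\label{eq:cut}
\tilde x_t=x_t-A^{t-\nu}\xi_\nu-A_F^{t-\nu}v_\nu,\qquad\tilde y_t=y_t-CA^{t-\nu}\xi_\nu .
\end{equation}
In particular $\tilde x_\nu=0$, so the times $s\le\nu$ are explained by zero noise.

For $s>\nu$, both $\xi^s_\nu$ and $\xi_\nu$ lie in $X_\nu$. Their difference thus lies in $\cH$ and has norm at most $2M$. Consider the noise that is zero before time $\nu-n$, equals the burst for $\xi^s_\nu-\xi_\nu$ on the window $[\nu-n,\nu)$, and equals $\omega^s_t$ on $[\nu,s)$. Its outputs vanish before time $\nu$, and its state at time $t\in[\nu,s]$ is $\xi^s_t-A^{t-\nu}\xi_\nu$. It therefore reproduces $\tilde y_0,\dots,\tilde y_{s-1}$. The difference between $\tilde x_s$ and its final state is $v_s-A_F^{s-\nu}v_\nu\in\cV$. So this noise explains time $s$, and the cut is a trace.

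All noise values of the cut lie in $W$, except for the values of the explanations on the window. Those lie in $\mu W$, for a constant $\mu\ge1$ that depends only on the plant.

Let $N=\lfloor T/n\rfloor$, and average the cuts at $\nu_i=L-T+in$ for $i=1,\dots,N$. Their windows are disjoint. By convexity, all noise values of the average lie in $\frac{N-1+\mu}{N}W$. Multiplying the average by $N/(N-1+\mu)$ gives an admissible trace. Its inputs and explanations vanish before time $L-T$, so it is a delayed admissible trace of length $T$. By~\eqref{eq:decay} and~\eqref{eq:cut},
\[
\frac{N-1+\mu}{N}\,J_T\ \ge\ c^\top x_L-\frac1N\sum_{i=1}^N\kappa_2\theta^{L-\nu_i}\ \ge\ c^\top x_L-\frac{\kappa_2}{N(1-\theta)} .
\]
Take the supremum over all admissible traces, and use $J_T\le\kappa_2$ and $N\ge T/(2n)$. This gives $J\le J_T+\kappa/T$ with
\[
\kappa=2n\kappa_2\Big(\mu-1+\frac1{1-\theta}\Big).
\]

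\emph{Effectiveness.} The subspace $\cV$ is given by~\eqref{eq:V}, and $\cH$ is the image of $\ker T_w$ under $[A^{n-1}E\ \cdots\ E]$. Thus $\cV$, $\cH$, $\cR$, $\cG$ and $F$ are obtained in polynomial time by Gaussian elimination. The first condition in~\eqref{eq:crit} need only be checked for $k<n$. The second says that, for each $g$ in a basis of $\cG$, a minimal realization of the sequence $c^\top A_F^kg$ is stable. Stability of a rational matrix can be decided in polynomial time through the Lyapunov equation.

For a stable rational matrix, finding a power of norm less than one gives an explicit geometric bound on all its powers. Hence suitable values of $M,\mu,\kappa_1,\theta$ and $\kappa_2$ are computable. The definition of $J_T$ is a linear program with $T+2$ trajectories, each of length at most $T$. Given an optimal trace, the attacker follows it while $t<T$ and the noise has agreed with it. Afterwards it applies $Fv$, as in the proof of Theorem~\ref{thm:sup}. This attacker is covert and attains $J_T$.
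\end{proof}

\begin{example}\label{ex:zero}
Let $x^1_{t+1}=a_t-2x^2_t+w_t$, $x^2_{t+1}=a_t$ and $y_t=x^1_t$, with $x_0=0$, $|w_t|\le1$ and $c^\top x=x^2$. Here $\cV$ is the second coordinate axis, $A_F$ acts on it as multiplication by $2$, and $\cR=\{0\}$. By Theorem~\ref{thm:out}, the only covert output-informed attacker is $a=0$. However, $\cH$ is the first coordinate axis, so $\cG=\cV$ and a fully informed attacker achieves $J=\infty$. Now move the noise from the state equation to the sensor, so that $y_t=x^1_t+w_t$. The unstable zero is still present, but $\cH=\cG=\{0\}$, and Lemma~\ref{lem:seed} gives $J=0$.
\end{example}

\section{Synthesis of Partially Informed Attackers}\label{sec:undec}

For finite automata, partial observation by the attacker costs one subset construction~\cite{LZS20}. In this section, we show that for linear plants it makes synthesis undecidable. Let $J^z$ denote the largest damage over the covert attackers that observe $z$.

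\begin{theorem}\label{thm:undec}
Consider rational plants with $B_0=0$, $A^2=0$, $X_0=\{0\}$ and $W=[-1,1]^p$, and attackers whose observation $z_t$ consists of $y_t$ and three further scalar signals. From any probabilistic automaton $P$ over $\{1,2\}$, one can construct such an instance with $J^z=\val(P)$. Consequently, the existence of a damage-reachable covert attacker for $\Delta=\{x\mid c^\top x>1/2\}$ is undecidable for these instances, and no algorithm approximates $J^z$ within a constant factor.
\end{theorem}

The construction rests on the following observation. An attacker that knows only the sum of several noise components can shift them all upwards or all downwards, but never in opposite directions.

\begin{lemma}\label{lem:sum}
Let $w\in[-1,1]^k$ and $b\in\R^k$. Suppose that $w'+2b\in[-1,1]^k$ for every $w'\in[-1,1]^k$ with $\one^\top w'=\one^\top w$. Then $b\in[0,1]^k$ or $b\in[-1,0]^k$.
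\end{lemma}

\begin{proof}
Taking $w'=w$ gives $|b_i|\le1$ for all $i$. Suppose that $b_i>0>b_j$. Increase $w_i$ and decrease $w_j$ at the same rate until $w'_i=1$ or $w'_j=-1$. The sum is unchanged, and $w'+2b$ lies outside the box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
\emph{Construction.} An attack input is a triple $a=(m^1,m^2,r)\in\R^q\times\R^q\times\R$. Put
\[
\pi(a)=M_1m^1+M_2m^2+r\iota .
\]
Intuitively, $m^i$ is the probability mass that reads the letter $i$, and $r$ restarts the automaton. For a previous input $a^-$ and a current input $a$, let $\ell(a^-,a)\in\R^p$, with $p=3q+5$, list the following linear forms in three groups:
\begin{enumerate}
\item[(I)] the entries of $m^1$, of $m^2$ and of $\pi(a^-)-m^1-m^2$, and the number $r$;
\item[(II)] $\one^\top m^1$ and $-\one^\top m^2$;
\item[(III)] $r$ and $-\one^\top(m^1+m^2)$.
\end{enumerate}
The noise has one component for each form. The state is $x_t=(w_{t-1},w_{t-2},a_{t-1},a_{t-2})$, where signals with negative index are zero. Thus $A^2=0$. Define
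\[
y_t=w_{t-2}+2\ell(a_{t-2},a_{t-1}),\qquad c^\top x_t=f^\top\pi(a_{t-1}).
\]
The observation $z_t$ consists of $y_t$ and of the sums of the components of $w_t$ over each of the three groups.

The unattacked outputs are the sequences with $y_0=y_1=0$ and $y_t\in W$ for $t\ge2$. Group (I) contains every entry of the current input, so $y_1=0$ is equivalent to $a_0=0$. Hence an attacker is covert if and only if, on all its runs, $a_0=0$ and
\begin{equation}\label{eq:box}
w_{t-1}+2\ell(a_{t-1},a_t)\in[-1,1]^p\qquad\text{for all }t\ge1 .
\end{equation}

\emph{Proof that $J^z\le\val(P)$.} Fix a run of a covert attacker and a time $t\ge1$. The observations $z_0,\dots,z_t$ depend on $w_{t-1}$ only through its three sums, and so do $a_{t-1}$ and $a_t$. We may therefore vary $w_{t-1}$ within one group, keeping its sum fixed, and~\eqref{eq:box} continues to hold with the same value of $\ell$. By Lemma~\ref{lem:sum}, the entries of $\ell(a_{t-1},a_t)$ in each group lie all in $[0,1]$ or all in $[-1,0]$.

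Write $a_t=(m^1,m^2,r)$. By group (I), the entries of $m^1$, $m^2$ and $r$ are all nonnegative or all nonpositive, and
\[
|r|\le1,\qquad|m^1|+|m^2|\le|\pi(a_{t-1})| .
\]
Group (II) then forces $m^1=0$ or $m^2=0$. Group (III) forces $r=0$ or $m^1=m^2=0$. It follows that
\[
|\pi(a_t)|\le\iota\qquad\text{or}\qquad|\pi(a_t)|\le M_i\,|\pi(a_{t-1})|\ \text{ for some }i\in\{1,2\}.
\]
Since $a_0=0$, induction shows that for every $t$ there is a word $\sigma$, possibly empty, with $|\pi(a_t)|\le M_\sigma\iota$. Hence $c^\top x_t\le\val(P)$ at all times.

\medskip
\emph{Proof that $J^z\ge\val(P)$.} Given a word $\sigma=\sigma_1\cdots\sigma_N$, define a plan $\bar a$ as follows. Let $\bar a_0=0$ and $\bar a_1=(0,0,1)$. For $1\le j\le N$, let $\bar a_{j+1}$ have $m^{\sigma_j}=\pi(\bar a_j)$ and all other components zero. Let $\bar a_t=0$ for $t\ge N+2$. Then each $\pi(\bar a_t)$ is zero or a probability vector, and $\pi(\bar a_{N+1})=M_\sigma\iota$.

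Compare the vectors $\ell(\bar a_t,\bar a_{t+1})$ and $\ell(\bar a_t,0)$. In group (I), the entries of both lie in $[0,1]$. In each of groups (II) and (III), the second vector vanishes, and the first has at most one nonzero entry, which is $\pm1$. Hence there is a vertex $\bar w_t$ of $W$, constant on each group, such that
\[
\bar w_t+2\ell(\bar a_t,\bar a_{t+1})\in W\qquad\text{and}\qquad\bar w_t+2\ell(\bar a_t,0)\in W .
\]
The three sums of $\bar w_t$ are extreme, so the attacker can tell from $z_t$ whether $w_t=\bar w_t$.

Let the attacker apply $a_t=\bar a_t$ if $w_s=\bar w_s$ for all $s\le t$, and $a_t=0$ otherwise. If $w_s=\bar w_s$ for all $s\le t-1$, then $(a_{t-1},a_t)$ is $(\bar a_{t-1},\bar a_t)$ or $(\bar a_{t-1},0)$, and~\eqref{eq:box} holds by the choice of $\bar w_{t-1}$. Otherwise $(a_{t-1},a_t)=(0,0)$, and~\eqref{eq:box} is trivial. So the attacker is covert. On the run with $w=\bar w$, we have $c^\top x_{N+2}=f^\top M_\sigma\iota$.

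\medskip
Thus $J^z=\val(P)$. The remaining statements follow from Proposition~\ref{prop:gap}, with $\varepsilon$ chosen small enough for the given approximation factor.
\end{proof}

\section{Discussions and Conclusions}\label{sec:concl}

We have studied covert actuator attackers for linear plants with compact convex noise and an exact monitor. Covertness is equivalent to the single condition $x_t\in X_t+\cV$. The supremal attacker is explicit for state-informed and for output-informed attackers, while the existence of a successful attacker is undecidable in between. The guarantee of Corollary~\ref{cor:free} and the bound $J$ of Theorem~\ref{thm:damage} hold whatever sensors the attacker has, so the defender can use them without solving the undecidable problem. We close with some questions that we have not answered.

\medskip\noindent
\textbf{Exact Thresholds}: Theorem~\ref{thm:damage} decides whether $J>\delta$ whenever $J\ne\delta$. We do not know whether equality can be decided.

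\medskip\noindent
\textbf{Unbounded Damage under Partial Observation}: The damage in Theorem~\ref{thm:undec} is bounded. We do not know whether the finiteness of $J^z$ is decidable for a general observation $z$.

\medskip\noindent
\textbf{Hybrid Plants}: Lemma~\ref{lem:expose} uses both the convexity of the monitor's estimate and the additivity of the attack. Hidden discrete modes destroy the first property, and the disablement of events destroys the second. A theory that covers both the present results and those of~\cite{LZS20} will need a different argument.

\begin{thebibliography}{99}
\small

\bibitem{BPG17} C.-Z. Bai, F. Pasqualetti, V. Gupta, Data-injection attacks in stochastic control systems: detectability and performance tradeoffs, \emph{Automatica} 82, 2017.

\bibitem{BCT98} E.-W. Bai, H. Cho, R. Tempo, Convergence properties of the membership set, \emph{Automatica} 34, 1998.

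\bibitem{BT00} V. D. Blondel, J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, \emph{Systems \& Control Letters} 41, 2000.

\bibitem{CL89} A. Condon, R. J. Lipton, On the complexity of space bounded interactive proofs, \emph{Proc. FOCS}, 1989.

\bibitem{FOPSW19} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of reachability in linear time-invariant systems, \emph{Proc. HSCC}, 2019.

\bibitem{LTZ19} L. Lin, S. Thuijsman, Y. Zhu, S. Ware, R. Su, M. Reniers, Synthesis of supremal successful normal actuator attackers on normal supervisors, \emph{Proc. American Control Conference}, 2019.

\bibitem{LZS19} L. Lin, Y. Zhu, R. Su, Towards bounded synthesis of resilient supervisors against actuator attacks, arXiv:1903.08358, 2019.

\bibitem{LZS20} L. Lin, Y. Zhu, R. Su, Synthesis of covert actuator attackers for free, \emph{Discrete Event Dynamic Systems} 30, 2020. arXiv:1904.10159.

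\bibitem{MHC03} O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, \emph{Artificial Intelligence} 147, 2003.

\bibitem{MS16} Y. Mo, B. Sinopoli, On the performance degradation of cyber-physical systems under stealthy integrity attacks, \emph{IEEE Trans. Automatic Control} 61, 2016.

\bibitem{MSRN20} C. Murguia, I. Shames, J. Ruths, D. Ne\v{s}i\'c, Security metrics and synthesis of secure control systems, \emph{Automatica} 115, 2020.

\bibitem{PDB13} F. Pasqualetti, F. D\"orfler, F. Bullo, Attack detection and identification in cyber-physical systems, \emph{IEEE Trans. Automatic Control} 58, 2013.

\bibitem{Rad52} H. R{\aa}dstr\"om, An embedding theorem for spaces of convex sets, \emph{Proc. Amer. Math. Soc.} 3, 1952.

\bibitem{SK17} B. Satchidanandan, P. R. Kumar, Dynamic watermarking: active defense of networked cyber-physical systems, \emph{Proceedings of the IEEE} 105, 2017.

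\bibitem{Sch68} F. C. Schweppe, Recursive state estimation: unknown but bounded errors and system inputs, \emph{IEEE Trans. Automatic Control} 13, 1968.

\bibitem{Smith15} R. S. Smith, Covert misappropriation of networked control systems: presenting a feedback structure, \emph{IEEE Control Systems Magazine} 35, 2015.

\bibitem{SAMU26} A. Stafstr\"om, D. Arnstr\"om, A. Miksits, D. Umsonst, Peak bounds for the estimation error under sensor attacks, arXiv:2602.04568, 2026.

\bibitem{Su18} R. Su, Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations, \emph{Automatica} 94, 2018.

\bibitem{TLS23} R. Tai, L. Lin, R. Su, On decidability of existence of fortified supervisors against covert actuator attackers, arXiv:2307.15972, 2023.

\bibitem{TSSJ12} A. Teixeira, I. Shames, H. Sandberg, K. H. Johansson, Revealing stealthy attacks in control systems, \emph{Proc. Allerton Conference}, 2012.

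\bibitem{TLZ26} M. Tian, S. Li, B. Zhong, Zonotope-based active exposure of stealthy deception attacks in sensor-fusion systems, arXiv:2609.02587, 2026.

\bibitem{TSH01} H. L. Trentelman, A. A. Stoorvogel, M. Hautus, \emph{Control Theory for Linear Systems}, Springer, 2001.

\bibitem{Wit68} H. S. Witsenhausen, Sets of possible states of linear systems given perturbed observations, \emph{IEEE Trans. Automatic Control} 13, 1968.

\bibitem{Won85} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed., Springer, 1985.

\end{thebibliography}

\end{document}
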